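\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newenvironment{assumption}[1]{\begin{trivlist}\item[\hskip\labelsep{\bfseries Assumption #1}]}{\end{trivlist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\rms}[1]{\lvert\!\lvert\!\lvert #1\rvert\!\rvert\!\rvert}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}

\begin{document}

\title{Asynchronous Preconditioning at Krylov Speed:\\ Flexible Conjugate Gradients with Random Preconditioners}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Randomization gives asynchronous relaxation a provable convergence rate on symmetric positive definite matrices, but it is the slow rate of a basic iteration. To overcome this, Avron, Druinsky and Gupta proposed using their asynchronous randomized Gauss-Seidel method (AsyRGS) as a preconditioner in flexible conjugate gradients (FCG). Existing theory does not explain why this should help. The preconditioner is unsymmetric and changes by a constant relative amount between calls, and with a variable preconditioner FCG can be as slow as steepest descent.

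We prove that untruncated FCG with a \emph{random} preconditioner obeys essentially the classical bounds for conjugate gradients with the \emph{mean} preconditioner, slowed by the relative second moment. This includes both the square-root dependence on the condition number and the removal of outlying eigenvalues at either end of the spectrum. The fluctuations need not be small. The proof uses ratios of volumes in place of polynomials.

For a unit-diagonal matrix it follows that $k$ sweeps of AsyRGS per call give $\widetilde O(1+1/\sqrt{k\lmin})$ outer iterations, and that isolated small eigenvalues cost only logarithmic terms. This holds with inconsistent reads, for delays up to order $n/\lmax$, and with no knowledge of $\lmin$. A fixed number of sweeps suffices if the delay patterns of different calls are independent and identically distributed. If each call is stopped at a random time, an adversary may choose a new delay pattern for every call.
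\end{abstract}

\section{Introduction}

Asynchronous linear solvers go back to Chazan and Miranker~\cite{CM69}. They let every processor work with whatever data it has, so that none waits for another. Avron, Druinsky and Gupta~\cite{ADG15} showed that choosing coordinates at random makes such a solver converge at a provable rate on general symmetric positive definite matrices. Their method, AsyRGS, inherits the rate of sequential randomized Gauss-Seidel~\cite{LL10}: on a matrix with unit diagonal it needs on the order of $1/\lmin$ sweeps per digit. Conjugate gradients (CG) needs on the order of $\sqrt{\lmax/\lmin}$ iterations per digit. It also has no parameters, and it is barely affected by a few tiny eigenvalues. On an ill-conditioned system, cheaper synchronization cannot make up this difference.

The authors of~\cite{ADG15} regarded this as a principal limitation of their method. For a general purpose solver they proposed a few sweeps of AsyRGS as the preconditioner of Notay's flexible CG~\cite{Notay00}. They ran this combination without truncation or restarts, obtained good results, and left its study to future work. The question is whether it is a Krylov method in speed or only in form.

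There is reason for doubt. One sweep of AsyRGS leaves about a third of the coordinates untouched, a different third each time, so it is far from every fixed operator. The iterates do not lie in a Krylov subspace, and the polynomial analysis of CG does not apply. Moreover, Knyazev and Lashuk~\cite{KL07} proved that a variable preconditioner can reduce FCG to steepest descent, even with full orthogonalization.

We show that the combination does have Krylov speed. Suppose that each call performs $k$ sweeps with unit step-size. Under the delay models described below, and for every $\mu>0$ simultaneously, the expected squared error falls by a factor $\epsilon$ within
\begin{equation}\label{eq:headline}
O\left(\sqrt{\kappa_\mu}\,\Bigl(\ln\frac{\kappa_\mu}{\epsilon}+\sum_{\lambda_i<\mu}\ln\frac{\mu}{\lambda_i}\Bigr)\right)
\quad\text{outer iterations, where }\ \kappa_\mu=1+\frac{2}{k\mu}\,.
\end{equation}
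Taking $k=1$ and $\mu=\lmin$ gives $\widetilde O(1/\sqrt{\lmin})$ sweeps. This is the square root of the bound for AsyRGS alone. A larger $\mu$ removes the small eigenvalues from the rate.

The result has two ingredients. The first is a theorem on FCG with an arbitrary random preconditioner (Theorem~\ref{thm:fcg}). It says that fluctuations around a fixed mean slow convergence only by their relative second moment. The second deals with the fact that an asynchronous preconditioner has no fixed mean, since its mean depends on the delays. For a fixed number of sweeps we show that this dependence is weak (Theorem~\ref{thm:fixed}). We then show that a geometrically distributed stopping time eliminates it (Theorem~\ref{thm:random}). For every delay pattern, a suitable random multiple of the output has mean \emph{exactly} $(A+\frac2kI)^{-1}r$. The multiplier depends on the unknown delays, but FCG is blind to the scaling of its search directions, so it never has to be computed.

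Our results have limitations. We assume exact arithmetic and full orthogonalization, so outer iteration $t$ stores $O(t)$ vectors and spends $O(tn)$ operations on them. The processors synchronize in each outer iteration. The constants are large, and we have not tried to reduce them. If the number of sweeps is fixed \emph{and} the delays change adversarially, our bound has a term beyond~\eqref{eq:headline}. Theorems~\ref{thm:fixed} and~\ref{thm:random} assume, as~\cite{ADG15} does, that the delays in a call do not depend on the random choices made in it. Theorem~\ref{thm:dependent} drops this assumption, at the price of a modified inner iteration and a smaller admissible delay.

Section~\ref{sec:related} discusses earlier work. Sections~\ref{sec:fcg} and~\ref{sec:model} describe the outer and the inner iteration. Section~\ref{sec:main} proves the general theorem, and Sections~\ref{sec:fixed} to~\ref{sec:dependent} apply it to asynchronous preconditioners. Section~\ref{sec:data} compares the bounds with published measurements, and Section~\ref{sec:conclusions} concludes.

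\subsection*{Setup and Notation}

We solve $Ax=b$, where $A\in\R^{n\times n}$ is symmetric positive definite (SPD), and write $x^\star=A^{-1}b$. The eigenvalues of $A$, with multiplicity, are $\lambda_1,\dots,\lambda_n$, and $\kappa=\lmax/\lmin$. Except in Sections~\ref{sec:fcg} and~\ref{sec:main}, $A$ is scaled to have unit diagonal, so $\lmin\le1\le\lmax\le n$. For $\mu>0$ let
\[
\Lambda(\mu)=\sum_{\lambda_i<\mu}\ln(\mu/\lambda_i)\,.
\]
For an SPD matrix $B$ we write $(u,v)_B=u^\T Bv$ and $\|v\|_B^2=(v,v)_B$. The Euclidean norm is $\|v\|$. For a random vector, $\rms{v}_B=(\E\|v\|_B^2)^{1/2}$. For a subspace $S$, we let $S+v$ be the span of $S$ and $v$, and
\[
D_B(v,S)=\min_{u\in S}\|v-u\|_B^2\,.
\]
Outer iterations are indexed by $t$, and inner iterations by $i$ and $j$. The outer error is $e_t=x^\star-x_t$, and $E_t=\E\|e_t\|_A^2$.

\section{Related Work}\label{sec:related}

Later analyses have strengthened the bounds of~\cite{ADG15} in several directions. Cheung, Cole and Tao~\cite{CCT21} allow the delays to depend on the random choices. Carson and Ma~\cite{CM26} cover distributed memory and improve the dependence on the delay. Their splitting of the missed updates into a drift and a martingale also appears in our Lemma~\ref{lem:moment}. Both papers obtain the unaccelerated rate.

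Flexible CG and its relatives were analyzed by Axelsson and Vassilevski~\cite{AV91}, Golub and Ye~\cite{GY99} and Notay~\cite{Notay00}. These results either give a rate of steepest-descent type, or treat the preconditioner as a small perturbation of a fixed one. Knyazev and Lashuk~\cite{KL07} showed that the steepest-descent rate is sharp if only the condition number at each step is controlled. G\"uttel and Nyman~\cite{GN26} recently gave a bound for flexible GMRES near a reference preconditioner. Rieger~\cite{Rieger23} studied Kaczmarz iterations combined with a search over previous iterates. We know of no published square-root or outlier bound for FCG under fluctuations of constant relative size.

Square-root rates can be obtained by other algorithms. Accelerated coordinate descent~\cite{LS13} needs $\widetilde O(1/\sqrt{\lmin})$ sweeps. Tu et al.~\cite{Tu17} extend it to block Gauss-Seidel, using a second-moment parameter similar to ours. Asynchronous versions appear in~\cite{FHL18,HFY19}. The reductions of~\cite{FGKS15,LMH15} accelerate any linearly convergent inner solver by applying it to shifted systems. These methods are tuned with an estimate of $\lmin$, and their bounds do not improve when the small eigenvalues are few. One can also precondition CG by solving a shifted system so accurately that the preconditioner is effectively fixed, but the inner accuracy must then grow with the condition number. Our bounds apply to a constant number of sweeps on $A$ itself.

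Our proof draws on several known ideas. That subspace minimization can replace momentum goes back to Nemirovski; see~\cite{NZ05}. The trade-off between progress in the objective and progress in Euclidean distance underlies linear coupling~\cite{AO17} and the potential for CG in~\cite{KV17}. Kaporin~\cite{Kaporin94} used determinants to bound the convergence of CG. The form of our outlier bound is that of Axelsson and Lindskog~\cite{AL86}.

\section{Flexible Conjugate Gradients}\label{sec:fcg}

FCG starts from any $x_0$. In iteration $t$ it passes the residual $r_t=b-Ax_t$ to the preconditioner, receives a vector $z_t$, and sets
\begin{equation}\label{eq:fcg}
p_t=z_t-\sum_{i<t,\ p_i\neq0}\frac{(z_t,p_i)_A}{\|p_i\|_A^2}\,p_i\,,\qquad
x_{t+1}=x_t+\frac{r_t^\T p_t}{\|p_t\|_A^2}\,p_t\,.
\end{equation}
If $p_t=0$ then $x_{t+1}=x_t$. Let $S_t$ be the span of $z_0,\dots,z_{t-1}$. The nonzero $p_i$ with $i<t$ form an $A$-orthogonal basis of $S_t$, so
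\begin{equation}\label{eq:galerkin}
e_0-e_t\in S_t\,,\qquad r_t\perp S_t\,,\qquad \|e_t\|_A^2=D_A(e_0,S_t)\,.
\end{equation}
We use nothing else about the method. In particular, multiplying $z_t$ by a nonzero scalar does not change the iterates.

We will measure the quality of $S_t$ by comparing its volume in two inner products. Let $B$ and $B'$ be SPD, and let the columns of $V$ be a basis of a subspace $S$. Define
\[
R_{B,B'}(S)=\frac{\det(V^\T BV)}{\det(V^\T B'V)}\,,\qquad
\Phi_{B,B'}(S)=\frac{\det\bigl([V\ e_0]^\T B\,[V\ e_0]\bigr)}{\det(V^\T B'V)}\,.
\]
An empty determinant equals one. Neither quantity depends on the choice of basis.

\begin{lem}\label{lem:volume}
If $z\notin S$, then
\[
R_{B,B'}(S+z)=R_{B,B'}(S)\,\frac{D_B(z,S)}{D_{B'}(z,S)}\,,\qquad
\Phi_{B,B'}(S+z)=\Phi_{B,B'}(S)\,\frac{D_B(z,S+e_0)}{D_{B'}(z,S)}\,.
\]
If $B\preceq B'$, then $\det B/\det B'\le R_{B,B'}(S)\le1$ for every $S$.
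\end{lem}

\begin{proof}
Appending a vector to a list multiplies the Gram determinant by the squared distance from that vector to the span of the list. This gives both identities. If $B\preceq B'$, the first identity shows that $R_{B,B'}$ does not increase as the subspace grows. Its values at $\{0\}$ and at $\R^n$ are $1$ and $\det B/\det B'$.
\end{proof}

\section{AsyRGS as a Preconditioner}\label{sec:model}

Given a residual $r$, the processors run randomized Gauss-Seidel on $Ay=r$, using a shared vector that is initially zero. We adopt the inconsistent read model of~\cite{ADG15}, which contains the consistent read model as a special case. Writes are atomic, and iteration $j$ sees the updates whose indices lie in a set $K(j)$:
\begin{equation}\label{eq:inner}
y_{K(j)}=\sum_{i\in K(j)}\delta_i\,,\qquad
\delta_j=\beta\,d_jd_j^\T\bigl(r-Ay_{K(j)}\bigr)\,,\qquad
y_j=\sum_{i<j}\delta_i\,.
\end{equation}
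Here $d_0,d_1,\dots$ are independent and uniformly distributed coordinate vectors, drawn afresh in each call, and $\beta$ is the step-size. We call the sequence $K(0),K(1),\dots$ the \emph{schedule} of the call.

\begin{assumption}{B-1} (Bounded Delays). For every $j$ we have $\{i:0\le i<j-\tau\}\subseteq K(j)\subseteq\{i:0\le i<j\}$.
\end{assumption}

\begin{assumption}{B-2} (Independent Delays). The schedule of a call is determined before the random choices of that call are made. It may depend in any way on $A$, on $r$ and on the earlier calls.
\end{assumption}

The length of a call is controlled by an integer $m$, in one of two ways.

\paragraph{Fixed Stopping.} The call performs $m$ updates and returns $z=y_m$. This is the preconditioner tested in~\cite{ADG15}.

\paragraph{Random Stopping.} Each iteration draws a stop symbol with probability $1/(m+1)$, independently of everything else. If $J$ is the first iteration to do so, the call returns the vector seen by that iteration, $z=y_{K(J)}$. Thus
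\[
\Pr(J=j)=\pi_j=\frac1m\Bigl(1+\frac1m\Bigr)^{-(j+1)},\qquad \E J=m\,,\qquad \E J^2=2m^2+m\,.
\]
If reads are snapshots and iterations are numbered by the time of reading, this amounts to freezing the memory and discarding the writes in flight. In general it is an idealization of the same kind as B-2: the set $K(j)$ does not depend on what iteration $j$ has drawn.

\begin{assumption}{B-3} (Parameters). We have $0<\beta\le1$, $\ \beta\tau\lmax\le n/16$, and $m\ge\max\{n,12\tau\}$.
\end{assumption}

Every delay bound $\tau$ is allowed if $\beta$ and $m$ are chosen accordingly. If $A$ has at most $C$ nonzeros per row, then $\lmax\le C$, and $\beta=1$ is allowed for $\tau\le n/(16C)$. We use the abbreviations
\begin{equation}\label{eq:abbr}
h=\frac\beta n\,,\qquad k=hm\,,\qquad s=\frac2k\,,\qquad A_s=A+sI\,,\qquad \kappa_\mu=1+\frac s\mu\,.
\end{equation}
For $\beta=1$, $k$ is the (expected) number of sweeps in a call. Note that $\beta\le k$.

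\section{Convergence Bound with a Random Preconditioner}\label{sec:main}

In this section the preconditioner is any random procedure. It need not be linear or symmetric, and its distribution may depend on the past. We write $\E_t$ for expectation conditioned on everything that is determined before the random choices of call $t$.

\begin{thm}\label{thm:fcg}
Consider iteration~\eqref{eq:fcg}. Let $M$ be SPD, let $\nu\ge1$, and let $0\le\eta\le1/2$. Suppose that for every $t$ there is a nonzero random scalar $w_t$ such that
\begin{equation}\label{eq:hyp}
\bigl\|\E_t[w_tz_t]-M^{-1}r_t\bigr\|_M\le\eta\,\|r_t\|_{M^{-1}}\,,\qquad
\E_t\|w_tz_t\|_M^2\le\nu\,\|r_t\|_{M^{-1}}^2\,.
\end{equation}
Let $\alpha_1,\dots,\alpha_n$ be the eigenvalues of $M^{-1}A$. Then for all $0<\ell\le L$ and all $t\ge0$,
\[
E_t\le\sqrt{\frac{\alpha_{\max}}{\ell}}\ \prod_{\alpha_i<\ell}\Bigl(\frac{\ell}{\alpha_i}\Bigr)^{2}\ \prod_{\alpha_i>L}\Bigl(\frac{\alpha_i}{L}\Bigr)^{\theta}\ \Bigl(1-\frac{\theta}{40\nu}\Bigr)^{t}E_0\,,
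\qquad\text{where }\ \theta=\min\Bigl\{\sqrt{\frac\ell L},\ \frac{\ell}{4\eta^2L}\Bigr\}.
\]
For $\eta=0$ this means $\theta=\sqrt{\ell/L}$.
\end{thm}

The idea is simplest when $M=I$ and there are no outliers. If the residual is large compared with the error, a step along $z_t$ reduces $D_A(e_0,S_t)$. If it is small, then $z_t$ is a short vector whose component orthogonal to $S_t$ has, on average, a large inner product with $e_0$. It therefore reduces $D_I(e_0,S_t)$. In both cases the product of the two distances falls. To handle outliers we replace the distances by the volume ratios of Lemma~\ref{lem:volume}.

\begin{proof}
Replace $z_t$ by $w_tz_t$. Then replace $A$, $x_t$, $z_t$ and $r_t$ by $M^{-1/2}AM^{-1/2}$, $M^{1/2}x_t$, $M^{1/2}z_t$ and $M^{-1/2}r_t$. This preserves~\eqref{eq:galerkin} and $E_t$, so we may assume that $w_t=1$, that $M=I$, and that $A$ has eigenvalues $\alpha_i$.

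Let $F$ and $\widehat A$ have the same eigenvectors as $A$, with eigenvalues $\min\{\alpha_i/\ell,1\}$ and $\min\{\alpha_i,L\}$ respectively. Define
\[
X_t=\Phi_{F^2,\,I}(S_t)\,,\qquad Y_t=\Phi_{AF,\,AF^{-1}}(S_t)\,,\qquad Z_t=R_{\widehat A,\,A}(S_t)\,,\qquad
\Psi_t=\sqrt{X_tY_t}\;Z_t^{\theta}\,.
\]
Since $F\preceq I$ and $\widehat A\preceq A$, Lemma~\ref{lem:volume} shows that $X_t$, $Y_t$ and $Z_t$ never increase.

\medskip\noindent\textbf{The potential bounds the error.}
If $e_t=0$, then $e_0\in S_t$, and $\Psi$ is zero from then on. Otherwise Lemma~\ref{lem:volume} and~\eqref{eq:galerkin} give
\begin{align*}
X_t&=R_{F^2,I}(S_t+e_0)\,D_I(e_0,S_t)\ \ge\ (\det F)^2\,\|e_t\|_A^2/\alpha_{\max}\,,\\
Y_t&=R_{AF,A}(S_t+e_0)\,R_{A,AF^{-1}}(S_t)\,D_A(e_0,S_t)\ \ge\ (\det F)^2\,\|e_t\|_A^2\,,\\
Z_t&\ge\det\widehat A/\det A\,.
\end{align*}
Initially $X_0=\|Fe_0\|^2\le E_0/\ell$, $Y_0\le E_0$ and $Z_0=1$, so $\Psi_0\le E_0/\sqrt\ell$. It therefore suffices to prove that whenever $e_t\ne0$,
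\begin{equation}\label{eq:drift}
\E_t\Psi_{t+1}\le\Bigl(1-\frac{\theta}{40\nu}\Bigr)\Psi_t\,.
\end{equation}

Fix such a $t$, and drop the subscript from $S$, $e$, $r$ and $z$. Note that $S+e_0=S+e$. Put
\[
g=Fe\,,\qquad H=\|e\|_{AF}^2=r^\T g\,,\qquad \xi=\frac{\|r\|^2}{LH}\,.
\]
These are determined before call $t$. Since $F^2\preceq AF/\ell$, we have $\|g\|^2\le H/\ell$. Let $\Pi$ be the Euclidean orthogonal projector onto $S^\perp$, and define
\[
a=\frac{(g^\T\Pi z)^2}{\|g\|^2\|z\|^2}\,,\qquad c=\frac{(r^\T z)^2}{\|r\|^2\|z\|^2}\,,
\]
with $a=c=0$ if $z=0$. Both lie in $[0,1]$. We claim that for every outcome $z$,
\begin{equation}\label{eq:path}
\frac{\Psi_{t+1}}{\Psi_t}\le1-\frac a4\qquad\text{and}\qquad
\frac{\Psi_{t+1}}{\Psi_t}\le1-\frac{c\,\min\{\xi,\theta\}}{10}\,.
\end{equation}
If $z\in S$, then $a=c=0$ and the claim is trivial. Assume that $z\notin S$.

\medskip\noindent\textbf{The first inequality in~\eqref{eq:path}.}
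Let $z'=\Pi z$ and $\hat g=g/\|g\|$. Then $D_I(z,S)=\|z'\|^2$, and
\[
D_{F^2}(z,S+e)\le\min_\gamma\|Fz'-\gamma g\|^2=\|Fz'\|^2-(\hat g^\T Fz')^2\,.
\]
Because $I-F^2\succeq(I-F)^2$, we obtain
\[
\|z'\|^2-D_{F^2}(z,S+e)\ge\bigl(\hat g^\T(I-F)z'\bigr)^2+\bigl(\hat g^\T Fz'\bigr)^2\ge\tfrac12(\hat g^\T z')^2\,.
\]
As $\|z'\|\le\|z\|$, Lemma~\ref{lem:volume} gives $X_{t+1}/X_t\le1-a/2$. Taking a square root proves the inequality.

\medskip\noindent\textbf{The second inequality in~\eqref{eq:path}.}
Let $p$ be the component of $z$ that is $A$-orthogonal to $S$, scaled so that $\|p\|_A=1$. By Lemma~\ref{lem:volume},
\[
\frac{Y_{t+1}}{Y_t}=\frac{D_{AF}(p,S+e)}{D_{AF^{-1}}(p,S)}\,.
\]
Put $\sigma=(p,e)_{AF}/\sqrt H$ and $\omega=(p,e)_A/\sqrt H$. The numerator is at most $\|p\|_{AF}^2-\sigma^2\le1-\sigma^2$. For the denominator, let $v=p+(\omega-\sigma)e/\sqrt H$. This vector is $A$-orthogonal to $S$. For $u\in S$, expanding $\|p-u-Fv\|_{AF^{-1}}^2\ge0$ gives
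\begin{align*}
\|p-u\|_{AF^{-1}}^2&\ge2(p-u,v)_A-\|v\|_{AF}^2\\
&\ge2\bigl(1+(\omega-\sigma)\omega\bigr)-\bigl(1+2(\omega-\sigma)\sigma+(\omega-\sigma)^2\bigr)=1+(\omega-\sigma)^2\,.
\end{align*}
Hence
\[
\frac{Y_{t+1}}{Y_t}\le\frac{1}{(1+\sigma^2)(1+(\omega-\sigma)^2)}\le\frac1{1+\omega^2/2}\,,
\qquad\text{and}\qquad\omega^2=\frac{(r^\T z)^2}{H\,D_A(z,S)}\,.
\]
Let $\chi=c\min\{\xi,\theta\}$, so that $\chi\le\theta\le1$. If $D_A(z,S)\le2L\|z\|^2$, then $\omega^2\ge c\xi/2\ge\chi/2$, and
\[
\sqrt{Y_{t+1}/Y_t}\le(1+\chi/4)^{-1/2}\le(1-\chi/5)^{1/2}\le1-\chi/10\,.
\]
Otherwise $Z_{t+1}/Z_t\le L\|z\|^2/D_A(z,S)\le1/2$, so $(Z_{t+1}/Z_t)^\theta\le1-\theta/2\le1-\chi/10$. This proves~\eqref{eq:path}.

\medskip\noindent\textbf{Taking expectations.}
For a vector $v$ determined before call $t$, the Cauchy--Schwarz inequality and~\eqref{eq:hyp} give
\begin{equation}\label{eq:cs}
\E_t\frac{(v^\T z)^2}{\|z\|^2}\ge\frac{(v^\T\E_tz)^2}{\nu\|r\|^2}\,.
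\end{equation}
Suppose that $\xi\ge\theta$. Taking $v=r$ gives $\E_tc\ge(1-\eta)^2/\nu\ge1/(4\nu)$. The second inequality in~\eqref{eq:path} then yields~\eqref{eq:drift}.

Suppose instead that $\xi<\theta$. Take $v=\Pi g$. Since $\Pi r=r$ and $\theta\le\ell/(4\eta^2L)$,
\[
v^\T\E_tz\ge g^\T r-\eta\|g\|\|r\|\ge H\bigl(1-\eta\sqrt{\xi L/\ell}\bigr)\ge H/2\,.
\]
By~\eqref{eq:cs} and $\theta^2\le\ell/L$,
\[
\E_ta\ge\frac{H^2/4}{(H/\ell)\,\nu\,\xi LH}=\frac{\ell}{4\nu\xi L}\ge\frac{\theta}{4\nu}\,.
\]
The first inequality in~\eqref{eq:path} now yields~\eqref{eq:drift}.
\end{proof}

\noindent\textbf{Discussion:}
\begin{itemize}
\item For $\eta=0$ we have $E_t\le\epsilon E_0$ as soon as
\[
t\ge40\nu\left[\sum_{\alpha_i>L}\ln\frac{\alpha_i}{L}+\sqrt{\frac L\ell}\,\Bigl(2\sum_{\alpha_i<\ell}\ln\frac{\ell}{\alpha_i}+\ln\frac{\sqrt{\alpha_{\max}/\ell}}{\epsilon}\Bigr)\right].
\]
The bracket has the form of the bound in~\cite{AL86} for CG with the fixed preconditioner $M$. It differs in that outliers are counted with multiplicity, a large outlier costs a logarithm instead of one step, and there is a prefactor next to $1/\epsilon$.
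\item The quantities $M$, $\ell$, $L$, $\nu$ and $w_t$ occur only in the analysis. The algorithm attains the best of these bounds without knowing any of them.
\item The product $\nu\sqrt{L/\ell}$ is of the right order. A preconditioner that returns $\nu M^{-1}r$ with probability $1/\nu$, and zero otherwise, satisfies~\eqref{eq:hyp} with $\eta=0$. It produces ordinary preconditioned CG slowed by the factor $\nu$.
\item There is no conflict with~\cite{KL07}. The preconditioners constructed there are chosen deterministically in response to the search space, so their variation counts as bias in~\eqref{eq:hyp}.
\end{itemize}

\section{Convergence Bound with a Fixed Number of Sweeps}\label{sec:fixed}

To apply Theorem~\ref{thm:fcg} we need the first two moments of the output of AsyRGS. We begin with the second moment. Bounding it by $\|r\|_{A^{-1}}$ would not be enough, because that norm can be far larger than $\|r\|_{A_s^{-1}}$.

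\begin{lem}\label{lem:moment}
Fix a schedule, and assume B-1 and B-3. For every $j\ge0$, both $\rms{y_j}_{A_s}$ and $\rms{y_{K(j)}}_{A_s}$ are at most $50\,(1+j/m)\,\|r\|_{A_s^{-1}}$.
\end{lem}

\begin{proof}
Let $\rho_i=r-Ay_{K(i)}$, $q_i=h\,\E\|\rho_i\|^2$ and $Q_j=\sum_{i<j}q_i$. Let $B$ be SPD. Given $d_0,\dots,d_{i-1}$, the update $\delta_i$ has mean $h\rho_i$, and $\|\delta_i\|_B^2$ has mean at most $\beta h\|\rho_i\|^2\max_lB_{ll}$. Split each $\delta_i$ into its conditional mean and a martingale difference. Bound the sum of the means by Cauchy--Schwarz, and the sum of the differences by orthogonality. For any deterministic finite index set $\mathcal I$ this gives
\begin{equation}\label{eq:split}
\rms{\textstyle\sum_{i\in\mathcal I}\delta_i}_B\le\Bigl(\sqrt{h\,|\mathcal I|\,\|B\|}+\sqrt{\beta\max_lB_{ll}}\Bigr)\Bigl(\sum_{i\in\mathcal I}q_i\Bigr)^{1/2}.
\end{equation}

Let $v_j=y_j-y_{K(j)}$, which is a sum of some of the $\tau$ updates preceding $j$. Let $\Delta(y)=2r^\T y-\|y\|_A^2$. Since $r-Ay_j=\rho_j-Av_j$ and $A$ has unit diagonal,
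\[
\E\Delta(y_{j+1})-\E\Delta(y_j)=(2-\beta)q_j-2h\,\E[\rho_j^\T Av_j]\,.
\]
If $\tau=0$, the last term vanishes. Otherwise let $\bar q_j=\frac1\tau\sum_{j-\tau\le i<j}q_i$, with $q_i=0$ for $i<0$. Apply~\eqref{eq:split} with $B=A^2$, whose diagonal entries are at most $\lmax$. Since $h\tau\lmax\le1/16$,
\[
2h\,\E[\rho_j^\T Av_j]\le2\bigl(h\tau\lmax+\sqrt{\beta h\tau\lmax}\bigr)\sqrt{q_j\bar q_j}\le\tfrac5{16}(q_j+\bar q_j)\,.
\]
Summing, and using $\sum_{i<j}\bar q_i\le Q_j$ and $\beta\le1$, we get $\E\Delta(y_j)\ge\frac38Q_j$. Therefore
\begin{equation}\label{eq:W}
W:=\rms{y_j}_A^2+\tfrac38Q_j\le2\,\E[r^\T y_j]\le2\,\|r\|_{A_s^{-1}}\rms{y_j}_{A_s}\,.
\end{equation}
Put $\gamma=1+j/m$. By~\eqref{eq:split} with $B=I$, we have $s\,\E\|y_j\|^2\le2s(hj+\beta)Q_j\le4\gamma Q_j$. Hence $\rms{y_j}_{A_s}^2\le11\gamma W$. Combining this with~\eqref{eq:W} gives
\[
W\le44\gamma\,\|r\|_{A_s^{-1}}^2\,,\qquad\rms{y_j}_{A_s}\le22\gamma\,\|r\|_{A_s^{-1}}\,.
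\]
Finally, $h\tau\|A_s\|\le\frac1{16}+\frac16<\frac14$ and $\beta(1+s)\le3$. So~\eqref{eq:split} with $B=A_s$ gives $\rms{v_j}_{A_s}^2\le5Q_j\le\frac{40}3W$, and thus $\rms{v_j}_{A_s}\le25\gamma\|r\|_{A_s^{-1}}$. The triangle inequality bounds $y_{K(j)}=y_j-v_j$.
\end{proof}

\begin{lem}\label{lem:mean}
Fix a schedule, and assume B-1 and B-3. There is a polynomial $\phi$, determined by the schedule, $h$ and $m$, such that $\E y_m=\phi(A)r$. For $0<\lambda\le\lmax$,
\[
\frac1{\lambda+s}\le\phi_0(\lambda)\le\phi(\lambda)\le\Bigl(1+\frac{6\tau}m\Bigr)\phi_0(\lambda)\le\frac5{\lambda+s}\,,
\qquad\text{where }\ \phi_0(\lambda)=\frac{1-(1-h\lambda)^m}{\lambda}\,.
\]
\end{lem}

\begin{proof}
Let $\zeta=h\lambda\le1$. The first inequality follows from $(1-\zeta)^m\le1/(1+k\lambda)$. The last follows from $\phi_0(\lambda)\le\min\{k,1/\lambda\}\le3/(\lambda+s)$ and $6\tau/m\le1/2$.

We have $\E\delta_j=h(r-A\,\E y_{K(j)})$, so by induction each mean is a polynomial in $A$ applied to $r$. On an eigenvector with eigenvalue $\lambda$, let $a_j$ and $b_j$ be the factors that map $r$ to $r-A\,\E y_j$ and to $r-A\,\E y_{K(j)}$. Then $\phi(\lambda)=(1-a_m)/\lambda$, and
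\[
a_0=1\,,\qquad a_{j+1}=a_j-\zeta b_j\,,\qquad b_j=a_j+\zeta\sum_{i<j,\ i\notin K(j)}b_i\,.
\]
If $\tau=0$, then $\phi=\phi_0$. Let $\tau\ge1$, and recall that $\zeta\tau\le1/16$.

We claim that $0<a_j\le b_j\le(1+3\zeta\tau)a_j$ for all $j$. Suppose this holds for all $i<j$. Then $b_i\le2a_i$, so $a_{i+1}\ge(1-2\zeta)a_i>0$. For $j-\tau\le i<j$ it follows that $b_i\le2a_j/(1-2\zeta\tau)\le3a_j$, which proves the claim for $j$.

The claim gives $(1-\zeta-3\zeta^2\tau)^m\le a_m\le(1-\zeta)^m$, and hence
\[
0\le\phi(\lambda)-\phi_0(\lambda)\le3hm\zeta\tau\,(1-\zeta)^{m-1}\,.
\]
On the other hand,
\[
\phi_0(\lambda)=h(1-\zeta)^{m-1}\sum_{l=0}^{m-1}(1-\zeta)^{-l}\ge h(1-\zeta)^{m-1}\sum_{l=0}^{m-1}(1+l\zeta)\ge\tfrac12hm^2\zeta\,(1-\zeta)^{m-1}\,.
\]
Dividing the two estimates completes the proof.
\end{proof}

\begin{thm}\label{thm:fixed}
Consider FCG preconditioned by AsyRGS with fixed stopping, under B-1 to B-3. There is an absolute constant $C_0$ such that the following holds for every $\mu>0$ and $t\ge0$.
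\begin{enumerate}
\item[(a)] If the schedule of each call is drawn from one fixed distribution, independently of the past, then
\[
E_t\le\sqrt{5\kappa_\mu}\,\exp\Bigl(2\Lambda(\mu)-\frac{t}{C_0\sqrt{\kappa_\mu}}\Bigr)E_0\,.
\]
\item[(b)] For arbitrary schedules,
\[
E_t\le\sqrt{5\kappa_\mu}\,\exp\Bigl(2\Lambda(\mu)-\frac{t}{C_0\bigl(\sqrt{\kappa_\mu}+(\tau/m)^2\kappa_\mu\bigr)}\Bigr)E_0\,.
\]
\end{enumerate}
\end{thm}

\begin{proof}
We apply Theorem~\ref{thm:fcg} with $w_t=1$. For (a), count the schedule among the random choices of the call, and let $M^{-1}$ be the average of $\phi(A)$ over the schedule. Then $\eta=0$. For (b), condition on the schedule and let $M^{-1}=\phi_0(A)$. By Lemma~\ref{lem:mean} we may take $\eta=6\tau/m\le1/2$.

In both cases $M$ is a function of $A$, and $A_s^{-1}\preceq M^{-1}\preceq5A_s^{-1}$. Lemma~\ref{lem:moment} gives
\[
\E_t\|z_t\|_M^2\le\E_t\|z_t\|_{A_s}^2\le10^4\|r_t\|_{A_s^{-1}}^2\le10^4\|r_t\|_{M^{-1}}^2\,,
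\]
so we may take $\nu=10^4$. The eigenvalues of $M^{-1}A$ satisfy $\lambda_i/(\lambda_i+s)\le\alpha_i\le5$. Take $L=5$ and $\ell=\mu/(\mu+s)=1/\kappa_\mu$. If $\alpha_i<\ell$, then $\lambda_i<\mu$ and $\ell/\alpha_i\le\mu/\lambda_i$. The first product in Theorem~\ref{thm:fcg} is therefore at most $\exp(2\Lambda(\mu))$, and the second is empty. Finally, $1/\theta=\max\{\sqrt{5\kappa_\mu},\,20\eta^2\kappa_\mu\}$.
\end{proof}

\noindent\textbf{Discussion:}
\begin{itemize}
\item The theorem concerns the solver of~\cite{ADG15} without modification. Assertion (a) allows any distribution of schedules, including strongly correlated delays within a call. It covers sequential randomized Gauss-Seidel, for which $\tau=0$.
\item The additional term in (b) is harmless as long as $\kappa_\mu\le(m/\tau)^4$. If delays are a thousandth of the length of a call, this permits $\kappa_\mu$ up to $10^{12}$.
\item No backward sweep is needed to make the preconditioner symmetric. Its mean is a polynomial in $A$, and that is sufficient.
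\end{itemize}

\section{Removing the Effect of the Schedule by Random Stopping}\label{sec:random}

The additional term in Theorem~\ref{thm:fixed}(b) arises because the mean of the output depends on the schedule. Under random stopping we can cancel this dependence by reweighting the stopping time. The weights solve the adjoint of the delay recurrence, and they do not involve $A$.

\begin{lem}\label{lem:weights}
Fix a schedule, and assume B-1 and B-3. There are numbers $0<u_j\le2\pi_j$ such that
\[
\sum_{j\ge0}u_j\,\E y_{K(j)}=A_s^{-1}r\,.
\]
\end{lem}

\begin{proof}
We first construct numbers $0<u_j\le2\pi_j$ with
\begin{equation}\label{eq:adjoint}
\sum_{j\ge0}u_j=1\,,\qquad u_i=\frac2m\sum_{j:\ i\in K(j)}u_j\quad\text{for all }i\ge0\,.
\end{equation}
Fix $N$. Put $u_j=\pi_j$ for $j\ge N$, and define $u_{N-1},\dots,u_0$ in turn by the second equation in~\eqref{eq:adjoint}. This is possible because $i\in K(j)$ implies $j>i$. Let $U_i=\sum_{j\ge i}u_j$. We claim that
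\begin{equation}\label{eq:tails}
\frac1m\,U_{i+1}\le u_i\le\frac2m\,U_{i+1}\qquad\text{for all }i\ge0\,.
\end{equation}
For $i\ge N$ the left inequality is an equality. For $i<N$ the right inequality is immediate. If~\eqref{eq:tails} holds for all larger indices, then B-1 and $\tau\le m/12$ give
\[
u_i\ge\frac2m\,U_{i+\tau+1}\ge\frac2m\Bigl(1+\frac2m\Bigr)^{-\tau}U_{i+1}\ge\frac1m\,U_{i+1}\,.
\]
This proves the claim. Rescale so that $U_0=1$. By~\eqref{eq:tails} we have $(1+2/m)^{-i}\le U_i\le(1+1/m)^{-i}$, and so
\[
\frac1m\Bigl(1+\frac2m\Bigr)^{-(i+1)}\le u_i\le2\pi_i\,.
\]
These bounds do not depend on $N$. Let $N\to\infty$ along a subsequence on which every $u_i$ converges. By dominated convergence, the limit satisfies~\eqref{eq:adjoint}.

Now let $\bar y=\sum_ju_j\,\E y_{K(j)}$. By Lemma~\ref{lem:moment}, the norms of $\E y_{K(i)}$ and of $\E\delta_i=h(r-A\,\E y_{K(i)})$ grow at most linearly in $i$. The following sums therefore converge absolutely, and~\eqref{eq:adjoint} gives
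\[
\bar y=\sum_i\E\delta_i\sum_{j:\ i\in K(j)}u_j=\frac{mh}2\sum_iu_i\bigl(r-A\,\E y_{K(i)}\bigr)=\frac1s\,(r-A\bar y)\,.
\]
Hence $(A+sI)\bar y=r$.
\end{proof}

\begin{thm}\label{thm:random}
Consider FCG preconditioned by AsyRGS with random stopping, under B-1 to B-3 and with arbitrary schedules. There is an absolute constant $C_0$ such that for every $\mu>0$ and $t\ge0$,
\begin{equation}\label{eq:final}
E_t\le\sqrt{\kappa_\mu}\,\exp\Bigl(2\Lambda(\mu)-\frac{t}{C_0\sqrt{\kappa_\mu}}\Bigr)E_0\,.
\end{equation}
\end{thm}

\begin{proof}
Condition on the past and on the schedule of call $t$. Take the weights of Lemma~\ref{lem:weights}, and put $w_t=u_J/\pi_J\in(0,2]$. Since $J$ is independent of the directions,
\[
\E_t[w_tz_t]=\sum_ju_j\,\E_ty_{K(j)}=A_s^{-1}r_t\,.
\]
By Lemma~\ref{lem:moment} and $\E(1+J/m)^2\le6$,
\[
\E_t\|w_tz_t\|_{A_s}^2\le4\cdot50^2\cdot6\,\|r_t\|_{A_s^{-1}}^2\,.
\]
Thus~\eqref{eq:hyp} holds with $M=A_s$, $\eta=0$ and $\nu=6\cdot10^4$. The eigenvalues of $M^{-1}A$ are $\alpha_i=\lambda_i/(\lambda_i+s)<1$. Apply Theorem~\ref{thm:fcg} with $L=1$ and $\ell=1/\kappa_\mu$, bounding the product as in the proof of Theorem~\ref{thm:fixed}.
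\end{proof}

\noindent\textbf{Discussion:}
\begin{itemize}
\item The bound~\eqref{eq:final} gives~\eqref{eq:headline}. The delays enter only through B-3, which does not involve $\lmin$. The admissible delay therefore does not shrink as the matrix approaches singularity.
\item For an arbitrary $\tau$, take $m=\max\{n,12\tau\}$, $\beta=\min\{1,n/(16\tau\lmax)\}$ and $\mu=\lmin$. The expected total number of coordinate updates is
\[
O\Bigl(\Bigl(\frac{n}{\sqrt{\lmin}}+\sqrt{n\tau\kappa}+\tau\sqrt\kappa\Bigr)\ln\frac{\kappa_\mu}{\epsilon}\Bigr).
\]
Up to the logarithm, this matches sequential accelerated coordinate descent~\cite{LS13} for $\tau\le n/\lmax$. For every $\tau\le n$ it is $\widetilde O(\sqrt\kappa)$ sweeps.
\item The parameter $k$ trades work for synchronization. For $\beta=1$ and $1\le k\le1/\lmin$, the solver uses $\widetilde O(1/\sqrt{k\lmin})$ synchronization points and $\widetilde O(\sqrt{k/\lmin})$ sweeps. The periodically synchronized scheme of~\cite{ADG15} is guaranteed to converge with $\widetilde O(\kappa)$ of each.
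\item The asynchronous least-squares iteration of~\cite{ADG15} is AsyRGS on the normal equations. Theorems~\ref{thm:fixed} and~\ref{thm:random} therefore apply to unsymmetric systems and to full-rank least-squares problems with unit columns. The $\lambda_i$ are then the squared singular values.
\end{itemize}

\section{Delays that Depend on the Random Choices}\label{sec:dependent}

On a real machine the duration of an update depends on its row, so B-2 holds only approximately. We now drop it. We use the model of Cheung, Cole and Tao, in which the only restriction on the scheduler is that each update overlaps in time with at most $q$ others. For quadratics, their result~\cite[Theorem~1]{CCT21} reads as follows.

\begin{quote}
There is an absolute constant $c_1>0$ with the following property. Let $B$ be SPD with all diagonal entries equal to $\Gamma$, and let $B_i$ denote its rows. Suppose that $q\le c_1\sqrt n\,\Gamma/\max_i\|B_i\|$. Then $T$ asynchronous random coordinate updates on $By=r$, with step-size $1/\Gamma$, multiply the expected squared $B$-norm of the error by at most $\bigl(1-\lmin(B)/(3n\Gamma)\bigr)^T$.
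\end{quote}

Choose any $k>0$, and define $s$, $A_s$ and $\kappa_\mu$ as in~\eqref{eq:abbr}. A \emph{stage} consists of $\lceil7n(1+k/2)\rceil$ such updates on $A_sy=r$, followed by a synchronization. Start from $y^{(0)}=0$, and let $y^{(l)}$ be the vector after $l$ stages. After each stage, toss a fair coin to decide whether to continue. If $G$ stages were run, return
\[
z=\sum_{l=0}^{G-1}2^l\bigl(y^{(l+1)}-y^{(l)}\bigr)\,.
\]
The expected number of stages is two. This is the debiasing device of Rhee and Glynn~\cite{RG15}, which Asi et al.~\cite{ACJJS21} applied to proximal subproblems.

\begin{thm}\label{thm:dependent}
Suppose that $q\le c_1\sqrt n/\max_i\|A_i\|$, and that the scheduler does not know the outcomes of future coin tosses. Then FCG with this preconditioner satisfies~\eqref{eq:final} for every $\mu>0$, with $C_0=320$.
\end{thm}

\begin{proof}
The rows of $A_s$ have norm at most $(1+s)\max_i\|A_i\|$, so the quoted result applies with $\Gamma=1+s$. Since $\lmin(A_s)/\Gamma\ge1/(1+k/2)$, a stage multiplies the expected squared error by at most $\exp(-7/3)<1/8$.

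Define $y^{(l)}$ for all $l$ by the run in which every coin says to continue. Then $G$ is independent of this sequence, $\Pr(G>l)=2^{-l}$, and
\[
\rms{y^{(l)}-A_s^{-1}r}_{A_s}\le8^{-l/2}\|r\|_{A_s^{-1}}\,.
\]
It follows that
\[
\rms{\mathbf 1_{\{G>l\}}\,2^l(y^{(l+1)}-y^{(l)})}_{A_s}\le(1+8^{-1/2})\,2^{-l}\,\|r\|_{A_s^{-1}}\,.
\]
Summing over $l$ gives $\rms{z}_{A_s}^2\le8\|r\|_{A_s^{-1}}^2$. The means of the terms telescope, so $\E z=A_s^{-1}r$. Apply Theorem~\ref{thm:fcg} with $M=A_s$, $\eta=0$ and $\nu=8$, as in the proof of Theorem~\ref{thm:random}.
\end{proof}

\section{Comparison with Published Experiments}\label{sec:data}

We report no new experiments. However, Table~1 of~\cite{ADG15} lists the number $t$ of FCG iterations for several numbers $k$ of inner sweeps, on a matrix of order $120{,}147$ with $64$ threads. The first two rows below are taken from that table.

\begin{center}
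\begin{tabular}{|l|c|c|c|c|c|c|c|}
\hline
Inner sweeps $k$ & 1 & 2 & 3 & 5 & 10 & 20 & 30\\ \hline
Outer iterations $t$ & 356 & 184 & 151 & 100 & 69 & 48 & 38\\ \hline\hline
$t\,k$ & 356 & 368 & 453 & 500 & 690 & 960 & 1140\\ \hline
$t\sqrt k$ & 356 & 260 & 262 & 224 & 218 & 215 & 208\\ \hline
\end{tabular}
\end{center}

A bound of steepest-descent type scales like $1/k$, whereas~\eqref{eq:headline} scales like $1/\sqrt k$. Between $k=5$ and $k=30$ the product $tk$ more than doubles, while $t\sqrt k$ changes by less than $8\%$. This agreement is suggestive only. Our results are upper bounds with large constants, and we have not verified their assumptions for that machine.

\section{Conclusions and Future Work}\label{sec:conclusions}

Randomization was introduced into asynchronous relaxation to obtain a convergence rate. We have shown that it also makes asynchronous relaxation a provably effective preconditioner. Untruncated FCG keeps the square-root rate and the outlier behavior of CG as long as some rescaling of the preconditioner has a fixed mean and a bounded relative second moment. With random stopping, AsyRGS has both properties under every bounded-delay schedule that is independent of its random choices. Theorem~\ref{thm:fcg} is not specific to relaxation, and applies to any random preconditioner whose first two moments can be bounded in this way.

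Several questions remain. Is the additional term in Theorem~\ref{thm:fixed}(b) attained by some sequence of schedules? Does the unshifted inner iteration keep its rate when the delays depend on the chosen coordinates? Finally, our proof uses the entire search space. It would be useful to know how much of it must be stored to retain the removal of small eigenvalues under noise.

\begin{thebibliography}{99}
\small

\bibitem{AO17} Z. Allen-Zhu and L. Orecchia. Linear coupling: An ultimate unification of gradient and mirror descent. In \emph{ITCS}, 2017.

\bibitem{ACJJS21} H. Asi, Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford. Stochastic bias-reduced gradient methods. In \emph{NeurIPS}, 2021.

\bibitem{ADG15} H. Avron, A. Druinsky and A. Gupta. Revisiting asynchronous linear solvers: Provable convergence rate through randomization. \emph{J. ACM}, 62(6), 2015. arXiv:1304.6475.

\bibitem{AL86} O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. \emph{Numer. Math.}, 48, 1986.

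\bibitem{AV91} O. Axelsson and P. S. Vassilevski. A black box generalized conjugate gradient solver with inner iterations and variable-step preconditioning. \emph{SIAM J. Matrix Anal. Appl.}, 12(4), 1991.

\bibitem{CM26} E. Carson and Y. Ma. Asynchronous Jacobi and randomized Gauss--Seidel methods in shared and distributed memory: A unified convergence-rate analysis. arXiv:2609.15605, 2026.

\bibitem{CM69} D. Chazan and W. Miranker. Chaotic relaxation. \emph{Linear Algebra Appl.}, 2, 1969.

\bibitem{CCT21} Y. K. Cheung, R. Cole and Y. Tao. Fully asynchronous stochastic coordinate descent: A tight lower bound on the parallelism achieving linear speedup. \emph{Math. Program.}, 190, 2021. arXiv:1811.03254.

\bibitem{FHL18} C. Fang, Y. Huang and Z. Lin. Accelerating asynchronous algorithms for convex optimization by momentum compensation. arXiv preprint, 2018.

\bibitem{FGKS15} R. Frostig, R. Ge, S. Kakade and A. Sidford. Un-regularizing: Approximate proximal point and faster stochastic algorithms for empirical risk minimization. In \emph{ICML}, 2015.

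\bibitem{GY99} G. H. Golub and Q. Ye. Inexact preconditioned conjugate gradient method with inner-outer iteration. \emph{SIAM J. Sci. Comput.}, 21(4), 1999.

\bibitem{GN26} S. G\"uttel and L. Nyman. An Elman-type bound for flexible GMRES. arXiv:2612.06045, 2026.

\bibitem{HFY19} R. Hannah, F. Feng and W. Yin. A2BCD: Asynchronous acceleration with optimal complexity. In \emph{ICLR}, 2019.

\bibitem{Kaporin94} I. E. Kaporin. New convergence results and preconditioning strategies for the conjugate gradient method. \emph{Numer. Linear Algebra Appl.}, 1(2), 1994.

\bibitem{KV17} S. Karimi and S. Vavasis. A single potential governing convergence of conjugate gradient, accelerated gradient and geometric descent. arXiv preprint, 2017.

\bibitem{KL07} A. V. Knyazev and I. Lashuk. Steepest descent and conjugate gradient methods with variable preconditioning. \emph{SIAM J. Matrix Anal. Appl.}, 29(4), 2007. arXiv:math/0605767.

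\bibitem{LS13} Y. T. Lee and A. Sidford. Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems. In \emph{FOCS}, 2013. arXiv:1305.1922.

\bibitem{LL10} D. Leventhal and A. S. Lewis. Randomized methods for linear constraints: Convergence rates and conditioning. \emph{Math. Oper. Res.}, 35(3), 2010.

\bibitem{LMH15} H. Lin, J. Mairal and Z. Harchaoui. A universal catalyst for first-order optimization. In \emph{NIPS}, 2015.

\bibitem{NZ05} G. Narkiss and M. Zibulevsky. Sequential subspace optimization method for large-scale unconstrained problems. Technical report, Technion, 2005.

\bibitem{Notay00} Y. Notay. Flexible conjugate gradients. \emph{SIAM J. Sci. Comput.}, 22(4), 2000.

\bibitem{RG15} C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.}, 63(5), 2015.

\bibitem{Rieger23} J. Rieger. Generalized Gearhart--Koshy acceleration for the Kaczmarz method. \emph{Math. Comp.}, 92, 2023.

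\bibitem{Tu17} S. Tu, S. Venkataraman, A. C. Wilson, A. Gittens, M. I. Jordan and B. Recht. Breaking locality accelerates block Gauss-Seidel. In \emph{ICML}, 2017. arXiv:1701.03863.

\end{thebibliography}

\end{document}
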